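# Multi-armed Bandit with Composite and Anonymous Feedback under a Known Delay Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the adversarial multi-armed bandit problem with composite and anonymous feedback when the delays come from a deterministic rule that is known to the player and sees only the rewards he earns. Wang, Wang and Huang obtain $O(T^{2/3})$ regret without any knowledge of the delays. We show that complete knowledge does not improve this rate, even for a first-in-first-out queue with constant service rate. With $N$ arms, reward interval size $d$ and busy periods shorter than $L$, the minimax regret of the queue is $\Theta(\min\{T,\sqrt{LNT},(dN)^{1/3}T^{2/3}\})$. We then classify the monotone release rules: the regret has order $T^{2/3}$ if the release function has a plateau, and order $\sqrt T$ otherwise. No such classification exists for finite-state rules. Every regular rate between $\sqrt T$ and $T^{2/3}$ is, up to constant factors, the minimax regret of a finite automaton that postpones rewards by at most one slot. Distinguishing the two extreme rates is undecidable.

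## 1 Introduction

In the multi-armed bandit (MAB) problem, a player pulls one of $N$ arms in each of $T$ time slots. His regret is the expected amount by which he falls behind the best single arm. If every reward is shown at once, the optimal regret against arbitrary reward sequences is $\Theta(\sqrt{NT})$ (Auer et al. 2002; Audibert and Bubeck 2009).

With *composite and anonymous* feedback, a reward is paid in pieces over $d$ slots, and the player sees only the total paid in each slot. If the pieces are fixed before the game, regret $O(\sqrt{dNT})$ is achievable (Cesa-Bianchi et al. 2022). Wang, Wang and Huang (2021) introduced *non-oblivious delays*, where the rewards are fixed in advance but their splitting may depend on the past. Their ARS-EXP3 algorithm has regret $O((d+\sqrt{N\log N})T^{2/3})$. Wan, Sun and Zhang (2022) proved a lower bound of $\tilde\Omega(N^{1/3}T^{2/3})$ for this model.

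The delay adversary in that lower bound is powerful. It computes its splits from the hidden process that generates the rewards and from a gap tuned to $T$. Ordinary sources of non-oblivious delay have no such power. Consider a billing system that posts at most a fixed amount of advertising revenue per day and carries the rest over. Today's wait depends on what earlier advertisements earned, so the delays are non-oblivious. Yet the system follows a published rule, never sees which arm was pulled, and knows nothing about the other arms. One might hope to improve $T^{2/3}$ to $\sqrt T$ for such rules.

We determine how far this is possible for three classes of rules.

1. **A queue is the worst case.** We find the minimax regret of a constant-rate queue up to absolute constants (Theorem 1). Without a bound on its busy periods, the queue is as harmful as the worst non-oblivious adversary, simultaneously in $d$, $N$ and $T$. The lower bound loses no logarithmic factor.

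2. **Monotone rules obey a dichotomy.** If the payment and the remainder both grow with the unpaid balance, the minimax regret is either $\Theta(\sqrt{NT})$ or $\Theta(N^{1/3}T^{2/3})$. A simple criterion tells which (Theorem 2).

3. **Finite-state rules fill the whole gap.** With $d=2$ and two reward values, every regular intermediate rate occurs (Theorem 3). No algorithm can tell from the rule whether $T^{2/3}$ can be improved (Corollary 1).

### 1.1 Related Works

Pike-Burke et al. (2018) studied anonymous feedback with stochastic rewards, and Cesa-Bianchi et al. (2022) studied the oblivious adversarial case. The closest work to ours is Wan, Sun and Zhang (2022). Their adversary also carries a backlog from slot to slot, and it conceals the gap with the multi-scale random walk of Dekel et al. (2014a). We conceal the gap in the length of a busy period and need no random walk.

Dekel et al. (2014b) consider a known function of the last few losses. They obtain regret of order $T^{2/3}$ for the minimum and the maximum, and $\sqrt T$ for linear functions, up to logarithms. Their function changes the loss that is charged. Our rules change only the time at which rewards are seen.

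Finite partial monitoring games fall into four regret classes (Bartók et al. 2014). Lattimore (2022) obtains every exponent in $[1/2,1]$, up to subpolynomial factors, from games with infinitely many outcomes. Our examples have finite descriptions, and their rates are exact up to constants. Using a simulated Turing machine to prescribe a growth rate is familiar from symbolic dynamics (Hochman and Meyerovitch 2010).

We also use three standard techniques: the change of measure of Auer et al. (2002), the interleaved learners of Weinberger and Ordentlich (2002), and mini-batching (Arora, Dekel and Tewari 2012).

## 2 MAB with Queues and Monotone Release Rules

Section 2.1 defines the model. Section 2.2 states the results and outlines their proofs. Full proofs are in the appendix.

### 2.1 Model Setting

Throughout, $T\ge N\ge2$. A *table* of rewards $s_i(t)\in[0,1]$ is fixed before the game. In slot $t$ the player pulls arm $a(t)$ and earns $x(t)=s_{a(t)}(t)$, which he does not see.

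A *delay rule* specifies a payment $Z(t)\ge0$ as a deterministic function of $x(1),\dots,x(t)$, such that the *backlog*
$$B(t)\triangleq\sum_{\tau\le t}\big(x(\tau)-Z(\tau)\big)$$
is nonnegative. The player sees $Z(t)$ at the end of slot $t$. His regret is
$$Reg(T)\triangleq\max_i\sum_{t=1}^T s_i(t)-\mathbb E\sum_{t=1}^T x(t).$$
We write $Reg^*(T)$ for the minimax regret over the allowed tables, for a player who knows $T$, the rule and which tables are allowed.

A rule has *interval size* $d$ if, at time $t$, it splits $x(t)$ into nonnegative pieces paid in slots $t,\dots,t+d-1$. This is the indexing of Wan, Sun and Zhang (2022), in which $d=1$ is the classic problem. Such a rule is one particular non-oblivious adversary in the sense of Wang, Wang and Huang (2021). That adversary gives arm $i$ the split that the rule would choose if $x(t)=s_i(t)$.

### 2.2 Regret of Queues and Release Rules

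The *queue* is the rule
$$Z(t)=\min\{1/2,\;B(t-1)+x(t)\}.$$
Call a table *$(d,L)$-stable* if, for every action sequence, the backlog never exceeds $(d-1)/2$ and vanishes at least once in any $L$ consecutive slots. Under first-in-first-out service, the first condition gives interval size $d$. The second bounds the busy periods, and $L=\infty$ removes it.

To see the difficulty, let one slot give reward $1/2$ plus a possible bonus of $1/2$. Follow it by $U$ slots of reward $1/2$ and then by zeros.

| Slot | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Earned with the bonus, $U=2$ | 1 | 1/2 | 1/2 | 0 | 0 |
| Earned without it, $U=3$ | 1/2 | 1/2 | 1/2 | 1/2 | 0 |
| Paid in both cases | 1/2 | 1/2 | 1/2 | 1/2 | 0 |

No reward waits more than one slot. However, the bonus shows only as one extra slot at the end of a busy period whose length was already uncertain.

**Theorem 1.** *Let $d\ge2$ and $1\le L\le\infty$. For the queue on $(d,L)$-stable tables,*
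$$Reg^*(T)=\Theta\Big(\min\big\{T,\ \sqrt{LNT},\ (dN)^{1/3}T^{2/3}\big\}\Big),$$
*with absolute constants.*

**Remark 1.** The upper bound $O((dN)^{1/3}T^{2/3})$ holds against every non-oblivious adversary with interval size $d$ (Lemma 2). Thus no such adversary is worse than the queue by more than a constant factor. Also, in the $\sqrt T$ regime, the busy period $L$ replaces the delay $d$ of the oblivious bound $\sqrt{dNT}$.

*Proof Sketch of Theorem 1.* We repeat the example $J\approx T/h$ times, with $U$ drawn from a smooth distribution of width $h$ and with about $d$ bonus slots. Each repetition yields information of order $d^2/h^2$. The best arm therefore stays hidden while $Jd^2/h^2\lesssim N$, and the regret is of order $Jd$. For the $\sqrt{LNT}$ upper bound, we show that the queue forgets all earlier actions within $L$ slots. ∎

The queue hides information because its payment stays constant while its balance varies. Among monotone rules, this is the only obstacle to $\sqrt T$ regret.

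A *release function* is a map $g:[0,\infty)\to[0,\infty)$ such that $g(0)=0$, both $g(y)$ and $y-g(y)$ are nondecreasing, and $g$ attains the value $1$. It defines the rule
$$Z(t)=g\big(B(t-1)+x(t)\big).$$
A *plateau* is an interval of positive length on which $g$ equals a constant in $(0,1)$.

**Theorem 2.** *Let $g$ be a release function and allow all tables. Then*
$$Reg^*(T)=\begin{cases}\Theta(N^{1/3}T^{2/3})&\text{if } g \text{ has a plateau},\\ \Theta(\sqrt{NT})&\text{otherwise},\end{cases}$$
*with constants depending only on $g$.*

**Remark 2.** A release rule has bounded backlog, but its interval size may be infinite. Geometrically discounted payments, $g(y)=(1-\gamma)y$, are on the easy side. The function $g(y)=\max\{\min\{y,1/2\},\,y-1/2\}$ describes a queue that pays its overflow immediately. It has interval size $2$ on every table and is on the hard side.

*Proof Sketch of Theorem 2.* Without a plateau, the player can invert $g$ after an initial phase and recover every reward. With a plateau, the table can hold the balance there for a random time, which reproduces the example above. ∎

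## 3 MAB with Finite-State Delay Rules

We now drop monotonicity and require instead that the rule be a finite object. Section 3.1 gives the definitions, and Section 3.2 shows that the dichotomy fails.

### 3.1 Model Setting

A *finite-state rule* consists of a rational $\kappa\in(0,1/2]$ and a deterministic finite automaton that reads rewards $x(t)\in\{1/2,\,1/2+\kappa\}$. Each state carries a rational backlog in $[0,1/2]$, and the initial state carries $0$. The rule pays $x(t)-B(t)$ of the current reward in slot $t$ and the remaining $B(t)$ in slot $t+1$. Its interval size is therefore $2$. All tables with these two reward values are allowed.

A function $\varphi:[1,\infty)\to[1,\infty)$ is a *regular rate* if:

1. $\sqrt n\le\varphi(n)\le n^{2/3}$;
2. $\varphi(n)/\sqrt n$ is nondecreasing and $\varphi(n)/n$ is nonincreasing;
3. some program computes, in time polynomial in $k$, an integer $e(k)$ with $|e(k)-\log_2\varphi(2^k)|\le1$.

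Examples are $n^\rho$ for rational $\rho\in[1/2,2/3]$, as well as $\sqrt n\,(1+\frac16\ln n)$ and $n^{2/3}/(1+\frac16\ln n)$.

### 3.2 Regret of Finite-State Rules

**Theorem 3.** *For every regular rate $\varphi$ there is a finite-state rule such that, for all $T\ge N\ge2$,*
$$Reg^*(T)=\Theta\big(N\varphi(T/N)\big).$$
*The constants do not depend on $N$ or $T$. The rule can be computed from the program for $e$.*

For instance, one rule has minimax regret $\Theta(N^{2/5}T^{3/5})$, and another has $\Theta(\sqrt{NT}\log(2T/N))$.

**Corollary 1.** *No algorithm decides whether a given finite-state rule has two-armed minimax regret $\Theta(\sqrt T)$ or $\Theta(T^{2/3})$, even if one of the two is promised to hold.*

*Proof.* Given a Turing machine, let $\varphi(n)=\max\{\sqrt n,\,2^{-k_0/6}n^{2/3}\}$ if it halts after $k_0$ steps, and let $\varphi(n)=\sqrt n$ if it never halts. Simulating $k$ steps determines $\varphi(2^k)$, so $\varphi$ is regular and we can write down a program for $e$. The rule of Theorem 3 has regret $\Theta(T^{2/3})$ if the machine halts and $\Theta(\sqrt T)$ otherwise. ∎

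**Remark 3.** The automaton places no restriction on the table. The upper bound must therefore cover arbitrary inputs, including those that the player creates by switching arms.

*Proof Sketch of Theorem 3.* The queue shows $U+b$, where $b$ is the bonus bit. Our automaton also reads a word $u$ from the rewards and shows $F^b(u)$, for a fixed partial map $F$. If $F$ can be iterated at most $H(w)$ times on words of length $w$, then $b$ can be masked only by noise of width $H(w)$. Episodes of length $w$ then cost about $\min\{T/w,\ H(w)\sqrt{NT/w}\}$. We choose $F$ so that the largest of these costs has order $N\varphi(T/N)$. ∎

## 4 Conclusion

The $T^{2/3}$ rate for non-oblivious delays is already forced by a known constant-rate queue. Among monotone release rules, it can be improved exactly when there is no plateau. Among finite-state rules, every regular intermediate rate occurs, and whether an improvement exists is undecidable.

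The automata of Theorem 3 are artificial. We do not know whether a natural non-monotone rule, such as rounding the running total, has an intermediate rate. The easy case of Theorem 2 also uses exact observations, and its behavior under measurement noise remains open.

## References

Abernethy, J.; Lee, C.; and Tewari, A. 2015. Fighting bandits with a new kind of smoothness. In *NeurIPS*.

Arora, R.; Dekel, O.; and Tewari, A. 2012. Online bandit learning against an adaptive adversary: from regret to policy regret. In *ICML*.

Audibert, J.-Y.; and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. In *COLT*.

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1).

Bartók, G.; Foster, D. P.; Pál, D.; Rakhlin, A.; and Szepesvári, C. 2014. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research* 39(4).

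Cesa-Bianchi, N.; Cesari, T.; Colomboni, R.; Gentile, C.; and Mansour, Y. 2022. Nonstochastic bandits with composite anonymous feedback. *JMLR* 23.

Dekel, O.; Ding, J.; Koren, T.; and Peres, Y. 2014a. Bandits with switching costs: $T^{2/3}$ regret. In *STOC*.

Dekel, O.; Ding, J.; Koren, T.; and Peres, Y. 2014b. Online learning with composite loss functions. In *COLT*.

Hochman, M.; and Meyerovitch, T. 2010. A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics* 171(3).

Lattimore, T. 2022. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. In *COLT*.

Pike-Burke, C.; Agrawal, S.; Szepesvári, C.; and Grünewälder, S. 2018. Bandits with delayed, aggregated anonymous feedback. In *ICML*.

Wan, Z.; Sun, X.; and Zhang, J. 2022. Bounded memory adversarial bandits with composite anonymous delayed feedback. In *IJCAI*. arXiv:2204.12764.

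Wang, S.; Wang, H.; and Huang, L. 2021. Adaptive algorithms for multi-armed bandit with composite and anonymous feedback. In *AAAI*. arXiv:2012.07048.

Weinberger, M. J.; and Ordentlich, E. 2002. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory* 48(7).

Zimmert, J.; and Seldin, Y. 2021. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR* 22.

# Appendix

Each lemma is stated where it is first needed and proved after the main argument of that section.

Our upper bounds use the following standard guarantee (Abernethy, Lee and Tewari 2015; Zimmert and Seldin 2021). For nonnegative vectors $\hat\ell_r$, let $\lambda_r$ minimize $\langle\lambda,\sum_{r'<r}\hat\ell_{r'}\rangle-\frac2\eta\sum_i\sqrt{\lambda(i)}$ over the probability simplex. Then, for every arm $i$,
$$\sum_r\big(\langle\lambda_r,\hat\ell_r\rangle-\hat\ell_r(i)\big)\le\frac{2\sqrt N}{\eta}+\eta\sum_r\sum_{i'}\lambda_r(i')^{3/2}\hat\ell_r(i')^2 .$$

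The algorithm INF draws $a_r\sim\lambda_r$ and uses $\hat\ell_r(i)=\mathbb I[a_r=i]\,\ell_r(i)/\lambda_r(i)$. Suppose that $\ell_r\in[0,V_r]^N$ for constants $V_r$ with $\sum_rV_r^2\le W$, and that $a_r$ has law $\lambda_r$ given $(\lambda_r,\ell_r)$. Taking expectations with $\eta=\sqrt{2/W}$ gives
$$\mathbb E\sum_r\big(\ell_r(a_r)-\ell_r(i)\big)\le3\sqrt{NW}.\tag{1}$$

## A Proof of Theorem 1

All our lower bounds come from the following lemma.

**Lemma 1.** *Let $J,D,h\ge1$ be integers and $\kappa>0$. Fix $J$ consecutive stages of slots, each containing $D$ designated key slots. Suppose that every choice of bits $\xi_j(i)$ and integers $U_j\in\{0,\dots,h-1\}$, for $j\le J$ and $i\le N$, gives an allowed table with these properties.*

*(i) In a key slot of stage $j$, arm $i$ has a common reward plus $\kappa\xi_j(i)$. In every other slot, all arms have the same reward.*

*(ii) Let $Y_j=U_j+\sum_t\xi_j(a(t))$, summed over the key slots of stage $j$. The feedback received before the last key slot of stage $j$ is a fixed function of $Y_1,\dots,Y_{j-1}$.*

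*Then $Reg^*(T)\ge\frac{\kappa}{104}\min\{JD,\ h\sqrt{NJ}\}$.*

In particular, suppose that all tables on two reward values at distance $\kappa$ are allowed. Taking $J=T$ and $D=h=1$ shows that every rule satisfies
$$Reg^*(T)\ge\kappa\sqrt{NT}/104.\tag{2}$$

**Lower bound.** Let $h^*=\min\{L,\ T/N,\ (d^2T/N)^{1/3}\}$. The rate in Theorem 1 equals $\sqrt{h^*NT}$. If $h^*<3$, apply (2) with rewards in $\{0,1/2\}$, which create no backlog. Otherwise set
$$h=\lfloor h^*/3\rfloor\ge h^*/6,\qquad D=\min\{d-1,h\},\qquad J=\lfloor T/(3h)\rfloor\ge T/(6h).$$

Each stage has $3h$ slots. The first $D$ are key slots, in which arm $i$ has reward $(1+\xi_j(i))/2$. The next $U_j$ slots have reward $1/2$. All remaining slots, including those after stage $J$, have reward $0$.

Suppose that stage $j$ starts with an empty queue. After the key slots the backlog is $(Y_j-U_j)/2\le D/2$. It stays constant for $U_j$ slots and then drains at rate $1/2$. Hence the payment is $1/2$ in the first $D+Y_j<3h$ slots and $0$ afterwards, and the stage ends with an empty queue.

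Since $D\le d-1$ and $3h\le L$, the table is $(d,L)$-stable, and Lemma 1 applies with $\kappa=1/2$. We have
$$h\sqrt{NJ}\ge\tfrac16\sqrt{h^*NT},\qquad JD\ge\tfrac1{12}\min\{T,\ Td/h\}\ge\tfrac1{12}\min\{T,\ (dN)^{1/3}T^{2/3}\}.$$
Both quantities are $\Omega(\sqrt{h^*NT})$.

**Upper bound.** The bound $T$ is trivial. The $T^{2/3}$ bound is the batching argument of Wang, Wang and Huang (2021) and Wan, Sun and Zhang (2022), tuned to $d$.

**Lemma 2.** *If the backlog never exceeds a known number $d\ge1$, then regret $O((dN)^{1/3}T^{2/3})$ is achievable. This holds even if the payments are chosen by an unknown non-oblivious adversary.*

For the remaining bound we need a player who tolerates interference from neighboring rounds.

**Lemma 3.** *In rounds $r=1,\dots,R$, let arm $i$ have a fixed value $v_r(i)$. Suppose that, for $r<R$, the player learns*
$$G_r=v_r(a_r)+o_r(a_{r-1},a_{r+1})$$
*by the end of round $r+1$. Here the $o_r$ are fixed unknown functions, $o_R=0$, and $a_0=a_{R+1}=1$. If $|G_r|\le\Gamma$ for all $r\le R$ and all choices of arms, then regret $18\Gamma\sqrt{NR}$ with respect to the values $v_r$ is achievable.*

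We may assume $L\le T$. Divide time into $R=\lfloor T/L\rfloor$ rounds of $L$ slots and pull one arm in each round. Let $v_r(i)$ be the total reward of arm $i$ in round $r$.

The backlog is nondecreasing in each earned reward. It is therefore largest for the action sequence that earns $\max_is_i(t)$ in every slot. By stability, this largest backlog vanishes in some slot of each round. In that slot the backlog vanishes for all action sequences. Hence the backlog at the end of round $r$ is a fixed function $B_r(a_r)$ of that round's arm alone. Put $B_0=0$.

The total payment in rounds $r$ and $r+1$ is
$$v_r(a_r)+\big[B_{r-1}(a_{r-1})+v_{r+1}(a_{r+1})-B_{r+1}(a_{r+1})\big]\in[0,L].$$
Lemma 3 with $\Gamma=L$ gives regret at most $18\sqrt{LNT}+L\le19\sqrt{LNT}$. ∎

### A.1 Proof of Lemma 1

We choose the table at random, so it suffices to consider deterministic players. Draw the $U_j$ independently from
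$$\nu(u)=\frac2{h+1}\sin^2\frac{\pi(u+1)}{h+1},\qquad u=0,\dots,h-1.$$
Let $\nu_k$ be $\nu$ shifted by $k$. The vector $\sqrt\nu$ is a unit eigenvector of the adjacency matrix of the path on $h$ vertices, with eigenvalue $2\cos\frac\pi{h+1}$. Therefore $\|\sqrt{\nu_1}-\sqrt\nu\|_2^2=2-2\cos\frac\pi{h+1}\le\pi^2/h^2$. The triangle inequality gives
$$\|\sqrt{\nu_k}-\sqrt\nu\|_2\le\pi k/h.$$

Set $\epsilon=\min\{\frac14,\ \frac h{26D}\sqrt{N/J}\}$. Under $\mathbb P_0$, all bits $\xi_j(i)$ are independent and fair, and independent of the $U_j$. The measure $\mathbb P_i$ differs only in that the bits of arm $i$ have mean $1/2+\epsilon$.

By (ii), the arms pulled in the key slots of stage $j$ are determined by $Y_1,\dots,Y_{j-1}$. Condition on these variables, and suppose that arm $i$ is pulled in $k\le D$ of those slots. Condition also on the stage-$j$ bits of the other arms. Up to a common shift, $Y_j$ has law $P=(\nu+\nu_k)/2$ under $\mathbb P_0$ and law $Q=P+\epsilon(\nu_k-\nu)$ under $\mathbb P_i$. Since $Q\ge(\nu+\nu_k)/4$,
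$$\mathrm{KL}(P\|Q)\le\sum\frac{(P-Q)^2}Q\le4\epsilon^2\sum\frac{(\nu_k-\nu)^2}{\nu_k+\nu}\le8\epsilon^2\|\sqrt{\nu_k}-\sqrt\nu\|_2^2\le\frac{80\epsilon^2Dk}{h^2}.$$
The other arms' bits have the same law under both measures. By joint convexity, the bound remains valid after averaging over them.

Let $n_i$ count the key slots in which arm $i$ is pulled, so that $\sum_in_i=JD$. By the chain rule, the divergence between the laws of $(Y_1,\dots,Y_J)$ under $\mathbb P_0$ and $\mathbb P_i$ is at most $80\epsilon^2D\,\mathbb E_0[n_i]/h^2$. Pinsker's and Jensen's inequalities give
$$\frac1N\sum_i\mathbb E_i[n_i]\le JD\left(\frac1N+\sqrt{\frac{40\epsilon^2D^2J}{Nh^2}}\right)\le\frac34JD.$$

The key actions of stage $j$ are independent of $\xi_j$. Under $\mathbb P_i$, the expected regret against arm $i$ is therefore $\kappa\epsilon(JD-\mathbb E_i[n_i])$. For some $i$ this is at least $\kappa\epsilon JD/4$, which proves the lemma. ∎

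### A.2 Proof of Lemma 2

If $T<dN$, the bound exceeds $T$. Otherwise let $m=\lceil(d^2T/N)^{1/3}\rceil\ge d$ and run INF on rounds of $m$ slots. Fix any randomness of the adversary.

Given the history, let $Z_r(i)$ be the total payment that round $r$ would produce if arm $i$ were pulled throughout. It differs from that arm's reward in the round by at most $d$. The losses $m+d-Z_r(i)$ thus lie in $[0,2m]$, and they are determined before the arm is drawn. By (1),
$$Reg(T)\le6\sqrt{mNT}+2dT/m+m=O\big((dN)^{1/3}T^{2/3}\big).\qquad∎$$

### A.3 Proof of Lemma 3

Run three copies of INF. Copy $r\bmod3$ plays round $r$ and receives the loss $\Gamma-G_r$ before it plays again.

The distribution used in round $r$ depends only on $a_1,\dots,a_{r-2}$. Hence $a_r$ and $a_{r+1}$ are independent given $a_1,\dots,a_{r-1}$. It follows that the loss vector
$$\ell_r(i)=\Gamma-v_r(i)-o_r(a_{r-1},a_{r+1})\in[0,2\Gamma]$$
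satisfies the hypothesis of (1). Moreover, $\ell_r(a_r)-\ell_r(i)=v_r(i)-v_r(a_r)$. Each copy contributes at most $6\Gamma\sqrt{NR}$ to the regret. ∎

## B Proof of Theorem 2

Write $\bar g(y)=y-g(y)$. Both $g$ and $\bar g$ are nondecreasing, so both are $1$-Lipschitz. The *balance* $y(t)=B(t-1)+x(t)$ satisfies
$$y(t+1)=\bar g(y(t))+x(t+1),\qquad y(0)=0.$$
Let $y_1=\min\{y:g(y)=1\}$. Since $\bar g(y_1)+1=y_1$, the balance never exceeds $y_1$. Lemma 2 gives the upper bound $O(N^{1/3}T^{2/3})$, and (2) gives the lower bound $\Omega(\sqrt{NT})$. It remains to prove the other two bounds.

**No plateau.** Let $y_0=\max\{y:g(y)=0\}$. Then $g$ is strictly increasing on $[y_0,y_1]$.

The player pulls uniformly random arms up to the first slot $\tau$ with a positive payment, where $\tau=T$ if there is none. He earns at most $y_0+1$ in these slots. The event $\{t\le\tau\}$ is determined before slot $t$, so for every arm $i$,
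$$\mathbb E\sum_{t\le\tau}s_i(t)\le N\,\mathbb E\sum_{t\le\tau}x(t)\le N(y_0+1).$$

After the first positive payment, the balance stays in $[y_0,y_1]$, because $\bar g(y_0)=y_0$. The player recovers $y(t)$ from $Z(t)$, and hence recovers $x(t)$ for $t>\tau$. Running INF on these slots gives total regret at most $N(y_0+1)+3\sqrt{NT}=O(\sqrt{NT})$.

**A plateau.** Suppose that $g=c\in(0,1)$ on $[y_-,y_+]$, and let $\delta=\frac12\min\{c,\ 1-c,\ y_+-y_-\}$. We use two operations, in which all arms have the same reward.

*Draining.* A slot with reward $c-\delta$ applies the map $f(y)=\bar g(y)+c-\delta$ to the balance. Let $y_*=\max\{y:g(y)=c-\delta\}<y_-$. The map $f$ is continuous and nondecreasing, fixes $y_*$, and satisfies $f(y)<y$ for $y>y_*$. Hence there is an $n_0$ such that $f^n$ maps $[y_-,y_+]$ into $[y_*,y_*+\delta]$ for all $n\ge n_0$.

*Refilling.* From a balance $y<y_-$, repeatedly giving the reward $\min\{1,\ y_--\bar g(y)\}$ reaches exactly $y_-$. This takes finitely many slots, since each slot before the last raises the balance by at least $1-c$. Call the fixed reward sequence obtained from the starting point $y_*$ the *refill*. Because $\bar g$ is nondecreasing and $1$-Lipschitz, the refill maps $[y_*,y_*+\delta]$ into $[y_-,y_-+\delta]$.

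The table first brings the balance from $0$ to $y_-$. Stage $j$ then consists of:

- one key slot with rewards $c+\delta\xi_j(i)$;
- $U_j$ slots with reward $c$;
- $h+n_0-U_j$ slots with reward $c-\delta$;
- the refill.

Slots after the last complete stage have reward $0$.

Suppose that the stage starts from a balance $y\in[y_-,y_-+\delta]$. The key slot leaves the balance at $y$ or $y+\delta$. Both values lie on the plateau, and $f(y+\delta)=y$. In either case the first $1+Y_j$ payments equal $c$, and the balance then passes through $f(y),\dots,f^{h+n_0-Y_j}(y)$. As $Y_j\le h$, the refill returns it to $[y_-,y_-+\delta]$.

The payments in the stage and its final balance are thus functions of $y$ and $Y_j$. By induction, Lemma 1 applies with $D=1$ and $\kappa=\delta$. Take $h=\lceil(T/N)^{1/3}\rceil$. When $T/N$ exceeds a constant, there is room for $J=\Omega(T/h)$ stages, and the bound is $\Omega(N^{1/3}T^{2/3})$. For smaller $T/N$, the same bound follows from (2). ∎

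## C Proof of Theorem 3

Write $x(t)=1/2+\kappa\beta(t)$ with $\beta(t)\in\{0,1\}$. The first lemma lets us specify a rule through symbolic reports, provided that they account for the total reward.

**Lemma 4.** *Suppose that a finite automaton reads bits $\beta(t)$ and outputs a report $\sigma(t)$ from a finite set after each bit. Suppose that there are an integer $C$ and an integer-valued function $z$ such that, for all inputs and all $t$,*
$$\Big|\sum_{\tau\le t}\big(\beta(\tau)-z(\sigma(\tau))\big)\Big|\le C.$$
*Then one can construct a finite-state rule under which $Z(1),\dots,Z(t)$ and $\sigma(1),\dots,\sigma(t)$ determine each other.*

A *regular map* on a finite alphabet $A$ is a length-preserving partial map $F$ on nonempty words whose graph, read as a set of words over $A\times A$, is accepted by a finite automaton. Let $\mathrm{life}(u)$ be the largest $k$ for which $F^k(u)$ is defined.

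**Lemma 5.** *Let $S$ be a set of integer pairs $1\le p\le q$, decided by a Turing machine in time polynomial in $q$. From this machine one can compute a regular map $F$ such that, for some constants $q_0$ and $C_0$:*

*(a) if $(p,q)\in S$ and $q\ge q_0$, some word of length $2^q$ has life $2^p-1$;*

*(b) every word of length $w$ has life at most $C_0\sqrt w$, or has life less than $2^p$ for some $(p,q)\in S$ with $2^q\le w$.*

**Choice of $F$.** For $k\ge6$ put
$$n_k=2^k,\qquad p_k=\lfloor e(k)/2\rfloor,\qquad q_k=k-e(k)+2.$$
Then $1\le p_k\le k/3+1\le q_k$, and
$$\frac{\varphi(n_k)}4\le4^{p_k}\le2\varphi(n_k),\qquad\frac{2n_k}{\varphi(n_k)}\le2^{q_k}\le\frac{8n_k}{\varphi(n_k)}.\tag{3}$$
Since $k\le3q_k$, the set $S=\{(p_k,q_k):k\ge6\}$ is decidable in time polynomial in $q$. Let $F$ and $A$ be given by Lemma 5.

**The rule.** The set of *labels* is $\Lambda=\{\#\}\cup(\{0,1\}\times A\times A)$. Let $K=|\Lambda|+1$, and number the labels from $1$ to $K-1$. The automaton divides time into rounds, each with $K$ *data slots* followed by one *final slot*.

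In round $r$, let $v_r$ be the number of ones in the data slots and $b_r$ the bit in the final slot. The position of the first one among the first $K-1$ data bits gives the round's label. If there is no such one, the label is $\#$. A round labeled $\#$ is a *separator*, and for it we set $c_r=0$. Any other label is written $(c_r,u_r,u_r')$.

An *episode* consists of the rounds strictly between two consecutive separators. Its labels spell two words $u$ and $u'$. It is *valid* if it is nonempty and $u'=F(u)$. The automaton can check this because $F$ is regular.

The automaton stores a *secret bit* $b$ and a *debt bit* $\theta$, both initially $0$. After the last data slot of round $r$ it reports three items:

1. The number $G_{r-1}=v_{r-1}-c_r$, where $v_0=1$.
2. The bit $\tilde c_r=\max\{c_r,\theta\}$. It then replaces $\theta$ by $\min\{c_r,\theta\}$.
3. In a non-separator round, the letter $u_r$ if $b=0$ and the letter $u_r'$ if $b=1$. In a separator round, the symbol $\#$, together with $b$ unless the round closes a valid episode.

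After the final slot of a non-separator round, it reports $b_r$. After the final slot of a separator, it sets both $b$ and $\theta$ to $b_r$ and gives a blank report. All other reports are blank.

Define $z$ to be $G_{r-1}+\tilde c_r$ on a data report, $b_r$ on a report of $b_r$, and $0$ on a blank. Item 2 lowers $\theta$ by exactly $\tilde c_r-c_r$, and it leaves $\theta=0$ in a separator. By induction, the sum in Lemma 4 equals $v_r-1+\theta$ at the end of round $r$. It changes by at most $2K+3$ within a round. Lemma 4 with $C=3K+3$ now defines the rule, and every step of this construction is effective.

For the rest of the proof let $n=T/N$.

**Upper bound.** We count regret in bits, which only overstates it because $\kappa\le1$. An incomplete last round costs at most $K$. The player treats three sets of slots separately.

*Data slots.* He pulls one arm $a_r$ in all data slots of round $r$. Then $v_r$ and $c_r$ are fixed functions of $a_r$. In round $r+1$ he learns $G_r=v_r(a_r)-c_{r+1}(a_{r+1})$. Lemma 3 with $\Gamma=K$ bounds the regret on these slots by $18K\sqrt{NT}$.

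These choices use only the numbers $G_r$ and their own randomness. They are therefore unaffected by anything done in the final slots. Condition on all of them. The separators, the episodes, their words and their validity are then fixed.

*Final slots of non-separators.* The player knows whether a round is a separator before its final slot. If it is not, the earned bit is reported immediately. A separate copy of INF has regret at most $3\sqrt{NT}$ on these slots.

*Final slots of separators.* Let $m=n/\varphi(n)$. Another copy of INF plays these slots. If it earns the bit $b$ and the following episode has length $w$, it receives the loss
$$\begin{cases}0&\text{if }w\ge m,\\ 1-b&\text{if }w<m\text{ and the episode is invalid},\\ \mathrm{life}(u)-b&\text{if }w<m\text{ and the episode is valid}.\end{cases}$$
The player can compute this loss before the copy plays again. In the second case $b$ is reported. In the third case he has seen the word $F^b(u)$, whose life is $\mathrm{life}(u)-b$.

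Episodes with $w\ge m$, together with the last separator, cost at most $T/m+1=N\varphi(n)+1$. For every other episode, the loss is $-b$ plus a constant that does not depend on the arm. It remains to bound the range of these losses.

Suppose that $2^{q_k}\le w<m$. By (3), $n_k/\varphi(n_k)<n/\varphi(n)$. Since $n/\varphi(n)$ is nondecreasing, $n_k<n$. Hence
$$\frac{4^{p_k}}w\le\frac{4^{p_k}}{2^{q_k}}\le\frac{\varphi(n_k)^2}{n_k}\le\frac{\varphi(n)^2}n.$$
Combine this with Lemma 5(b) and $\varphi(n)^2\ge n$. The losses of an episode of length $w<m$ lie in $[0,V]$, where
$$V^2\le C_1(w+1)\,\varphi(n)^2/n,\qquad C_1=\max\{1,C_0^2\}.$$
The numbers $w+1$ sum to at most $T$. Thus (1) applies with $W=C_1N\varphi(n)^2$ and gives regret $O(N\varphi(n))$.

Finally, $\sqrt{NT}=N\sqrt n\le N\varphi(n)$, so the total regret is $O(N\varphi(n))$.

**Lower bound.** If $n$ is bounded by a constant, (2) suffices. Otherwise let $k=\lfloor\log_2n\rfloor$, $w=2^{q_k}$ and $h=2^{p_k}-1\le w$. By Lemma 5(a), some word $u^0$ of length $w$ has life $h$.

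Stage $j$ consists of a separator followed by $w$ further rounds. Its key slot is the final slot of the separator, where arm $i$ has the bit $\xi_j(i)$. All other bits are common to all arms, and all other final slots have bit $0$. The labels of the $w$ rounds spell
$$u=F^{U_j}(u^0),\qquad u'=F^{U_j+1}(u^0),$$
and $c_r=1$ in exactly the first $U_j$ of these rounds. In every round, the first $K-1$ data bits contain a single one, which indicates the label. The last data bit of round $r$ is $c_{r+1}$, so every reported $G_r$ equals $1$. After the last stage all bits are $0$.

Suppose that the player earns the bit $b$ in the key slot, so that $Y_j=U_j+b$. The reported letters spell $F^{Y_j}(u^0)$. Since $U_j<w$, the reported bits $\tilde c_r$ are $Y_j$ ones followed by zeros, and the debt is cleared before the next separator. The episode is valid, so $b$ is not reported. All these reports are functions of $Y_j$, and Lemma 1 applies with $D=1$.

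By (3) and the monotonicity conditions on $\varphi$, we have $w\le8n/\varphi(n)$ and $h=\Omega(\sqrt{\varphi(n)})$. For $n$ above a constant, the number of stages is
$$J=\left\lfloor\frac T{(K+1)(w+1)}\right\rfloor=\Omega(N\varphi(n)).$$
Therefore $\min\{J,\ h\sqrt{NJ}\}=\Omega(N\varphi(n))$. ∎

### C.1 Proof of Lemma 4

Identify the reports with $0,\dots,M-1$, and let $E(t)$ be the sum in the statement. Set $\kappa=1/(4C+4)$ and, for $t\ge1$,
$$B(t)=\frac14+\kappa\Big(E(t)-\frac{\sigma(t)}M\Big)\in[0,1/2].$$
Adding $E(t)$ and $\sigma(t)$ to the state, along with a separate initial state, gives a finite-state rule. Its cumulative payment is
$$\sum_{\tau\le t}Z(\tau)=\frac t2-\frac14+\kappa\Big(\sum_{\tau\le t}z(\sigma(\tau))+\frac{\sigma(t)}M\Big).$$
The reports therefore determine the payments. Conversely, $\sigma(t)/M$ is the fractional part of the expression in parentheses. ∎

### C.2 Proof of Lemma 5

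We may assume that $S$ is decided by a machine with a single one-way infinite tape, with $p$ and $q$ given in unary as two flagged prefixes of the tape.

A word of length $w$ has several tracks. The first track flags two prefixes, of lengths $1\le p\le q\le w$, and never changes. One application of $F$ performs the following three updates in parallel. The map is undefined if the word is malformed or if any update fails.

1. **Counter.** A binary number occupies the first $p$ cells. Add one to it, and fail on overflow.

2. **Size test.** Some cells of the word carry marks, and some of the first $q$ cells carry tokens. If there is no token, *restart* by marking all $w$ cells and putting a token on each of the first $q$. Otherwise remove the first token and the first, third, fifth, and so on, of the marks. Fail if no mark remains.

3. **Membership test.** A binary clock occupies the even-numbered cells among the first $q$. Its period is $P=2^{\lfloor q/2\rfloor}$. Another track holds a configuration of the machine. If the clock is zero, overwrite this track with the initial configuration on input $(p,q)$. Otherwise simulate one step, leaving an accepting configuration unchanged, and fail if the machine rejects or its head leaves the word. Then advance the clock modulo $P$.

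A finite automaton reading the old and new words in parallel can verify each update. It needs only carries, the parity of the number of marks passed, a few flags and a bounded window of cells. Global conditions, such as the clock being zero, are guessed at the start and checked at the end. After determinization, this shows that $F$ is regular and computable from the machine.

Choose $q_0$ so that, for $q\ge q_0$, the machine halts within $P-2$ steps on every input $(p,q)$.

For (a), take $w=2^q$, with counter and clock equal to zero and no tokens. After $q$ halvings one mark remains, so the size test never fails. The machine accepts without leaving the word, so the membership test never fails. The counter permits exactly $2^p-1$ applications.

For (b), take any well-formed word, with arbitrary contents on its working tracks. The counter shows that its life is less than $2^p$. We distinguish three cases.

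- If $q<q_0$, the life is less than $2^{q_0}$.
- If $w<2^q$, at most $\log_2w$ consecutive halvings can succeed. After a restart, the marks run out before the tokens do. The life is therefore at most $2\log_2w+1$.
- If $q\ge q_0$, $w\ge2^q$ and $(p,q)\notin S$, the clock resets the machine within $P$ applications. The machine then rejects before the next reset. The life is at most $2P\le2\sqrt w$.

In each case the life is at most $C_0\sqrt w$ for a suitable constant $C_0$. The only remaining possibility is that $(p,q)\in S$ and $2^q\le w$, which is the second alternative in (b). ∎
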